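# Nonparametric Multidimensional Matching with Latent Skills: Identification from a Single Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a single frictionless matching market generically identifies a nonparametric production technology, even when some skills are unobserved and depend arbitrarily on the observed ones. Suppose that each side has $d$ observed and $\ell$ latent attributes. Matches alone identify the complementarities among observed attributes, up to scale, if $\ell\le d-2$. Matches and wages identify them, including their scale, if $\ell\le d-1$. The technology may be any finite composition of unknown smooth functions of fewer than $d+\ell$ variables. None of these three bounds can be relaxed. Identification holds to all orders at the matches that form, and globally for analytic technologies and for bilinear technologies with unknown skill scales. Without latent skills, a two-step sieve estimator attains the rate $n^{-1/2+\eta}$ for any given $\eta>0$.

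## 1. Introduction

Who works where, and at what wage, reflects how worker skills and job attributes combine in production. Empirical matching models reverse this reasoning to recover the technology. With one attribute on each side, a deterministic matching reveals very little, since every supermodular technology produces the same assignment. The deterministic multidimensional literature has likewise relied on a parametric technology.

Lindenlaub (2017) combines a bilinear surplus with Gaussian attributes. Kim and Lee (2024) remove normality and identify the bilinear surplus from wages and assignments. Their argument keeps three restrictions. First, the surplus is bilinear in the units in which skills happen to be recorded. Second, wages are observed, which excludes markets such as marriage. Third, every skill relevant to sorting is observed without error. If an omitted skill is correlated with the recorded ones, the slope of the wage regression mixes productivity with selection. They list additional skills, mismeasured skills and unobserved heterogeneity as problems for future work.

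In this paper, we relax these restrictions together and determine how far each can be relaxed. Each side has $d\ge2$ observed attributes and $\ell\ge0$ latent ones. The econometrician does not know $\ell$, the joint distribution of observed and latent attributes, or the contribution of the latent attributes to output. For generic distributions of types, the complementarities among observed attributes behave as follows.

| Latent attributes | Matches only | Matches and wages |
|---|---|---|
| $\ell\le d-2$ | identified up to scale | identified |
| $\ell=d-1$ | identification can fail | identified |
| $\ell\ge d$ | identification can fail | identification can fail |

The positive entries hold for every technology built by finitely many sums, products and compositions from unknown smooth functions of fewer than $d+\ell$ variables. The formula itself need not be known, and one generic set of markets works for all such technologies. A single unknown function of $d+\ell$ variables can destroy identification.

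For the cognitive–manual model, this means that matches alone identify the units in which the surplus is bilinear, as well as the complementarity matrix up to scale. With wages, the model also tolerates a third, unobserved skill that depends on the first two in an unknown way. Under an additional boundary condition, these conclusions survive classical measurement errors of unknown distribution in all recorded variables.

The proof has two parts. Stability restricts the tangent spaces of the set of observed matches, and some of these restrictions remain after the latent attributes are eliminated. If a second technology satisfied them, the wage function would solve an additional partial differential equation. We show that the solutions of all such equations are too few to clear a generic market.

After a discussion of the literature, Section 2 sets out the model and Section 3 gives the identification results. Section 4 defines the estimator, Section 5 derives its convergence rate, and Section 6 concludes. All proofs are in the appendix.

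### 1.1. Related literature

Choo and Siow (2006), Dupuy and Galichon (2014) and Galichon and Salanié (2022) identify the surplus when the distribution of unobserved heterogeneity is known. Without that knowledge, Gualdani and Sinha (2023) obtain partial identification, and Fox, Yang and Hsu (2018) use many markets. In hedonic models, Ekeland, Heckman and Nesheim (2004) show that the non-identification of the linear-quadratic-Gaussian model is not generic, and we follow their emphasis on genericity. Chernozhukov, Galichon, Henry and Pass (2021) treat several attributes with a known distribution of tastes. We restrict the dimension of the latent attributes and leave their distribution and their dependence on observables unknown.

For unregularized optimal transport, little can be recovered without further structure (Fahli and Galichon, 2026). Chiappori, McCann and Pass (2016) describe what is identified when one side is one-dimensional. González-Sanz, Groppe and Munk (2024) identify nonlinear costs from marginals and optimal values. The closest result is due to Peyré, Poon and Tron (2026). They show that a fully observed coupling identifies a bilinear cost up to scale when the Hessians of its potential span the symmetric matrices, and that a small perturbation achieves this condition. Our theorem covers infinite-dimensional nonlinear classes and couplings of which only a projection is observed.

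Several ingredients of our proof are classical. The symmetry condition (2.2) is the Lagrangian property of optimal maps (Kim and McCann, 2010). Bounding the rank of an antisymmetric matrix by a number of hidden variables parallels the collective-household restriction of Browning and Chiappori (1998). Counting the Taylor coefficients of compositions goes back to Hilbert's (1902) thirteenth problem and to Ostrowski (1920). Proposition 2 is a standard transversality argument.

## 2. Multidimensional matching with latent skills

A worker has type $\mathbf x=(x,u)\in\mathcal X$ and a job has type $\mathbf y=(y,v)\in\mathcal Y$. The attributes $x,y\in\mathbb R^d$ are observed, with $d\ge 2$, and $u,v\in\mathbb R^\ell$ are latent. Put $m=d+\ell$. A match produces

$$S(\mathbf x,\mathbf y)=s(x,y)+\phi(u,y,v),\tag{2.1}$$

where $\phi=0$ if $\ell=0$. The object of interest is $s$. Subscripts denote gradients, $s_{xy}$ is the matrix $(\partial^2s/\partial x_i\partial y_j)$, and a prime denotes transposition. Smooth means $C^\infty$.

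Latent skills may interact with all job attributes, but $x$ is excluded from $\phi$. For a bilinear surplus this exclusion only fixes the definition of $u$. Indeed, if $A_{22}$ is invertible and $u^*=u+(A_{12}A_{22}^{-1})'x$, then

$$x'A_{11}y+x'A_{12}v+u'A_{21}y+u'A_{22}v=x'(A_{11}-A_{12}A_{22}^{-1}A_{21})y+{u^*}'(A_{21}y+A_{22}v).$$

**Assumption 1.** The sets $\mathcal X,\mathcal Y\subset\mathbb R^m$ are bounded, open and connected. Types have positive densities $p$ on $\mathcal X$ and $q$ on $\mathcal Y$, whose logarithms extend smoothly to $\mathbb R^m$.

**Assumption 2.** The functions $s$ and $\phi$ are smooth near $\overline{\mathcal X}\times\overline{\mathcal Y}$, and $S_{\mathbf{xy}}$ is invertible there. The maps $\mathbf y\mapsto S_{\mathbf x}(\mathbf x,\mathbf y)$ and $\mathbf x\mapsto S_{\mathbf y}(\mathbf x,\mathbf y)$ are injective on $\mathcal Y$ and $\mathcal X$, respectively.

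We call $(p,q)$ the *market*. The equilibrium assignment maximizes expected output among couplings of $p$ and $q$. The wage $w$ solves the dual problem and is determined up to a constant. The following is known (De Philippis and Figalli, 2015, Theorems 1.3 and 2.1 and equations (2.8)–(2.10)).

**Proposition 1.** *Under Assumptions 1–2, the equilibrium assignment is an almost everywhere unique map $T$. It is a smooth diffeomorphism from an open set $\mathcal X_0\subset\mathcal X$ of full measure onto an open subset of $\mathcal Y$ of full measure. On $\mathcal X_0$ we have $\nabla w=S_{\mathbf x}(\mathbf x,T(\mathbf x))$, and*

$$H:=S_{\mathbf{xy}}(\mathbf x,T(\mathbf x))\,DT(\mathbf x)\ \text{ is symmetric},\qquad p=q(T)\,|\det DT|.\tag{2.2}$$

*Moreover, $H=D^2w-S_{\mathbf{xx}}(\mathbf x,T(\mathbf x))$ is positive definite.*

We now describe the admissible technologies. A *specification* is a finite list of instructions producing functions $g_1,\dots,g_J$. The first $2m$ are the coordinates of $(\mathbf x,\mathbf y)$. Each later function is the sum or product of two earlier ones, or equals $f(g_{i_1},\dots,g_{i_r})$, where the arguments are earlier functions and $f$ is unspecified. We require only that $f$ be smooth on an open set containing the values of its arguments.

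We identify the specification with the set of all its outputs $g_J$. Its *order* is the largest $r$ that occurs. A function has order less than $m$ if it belongs to some specification of order less than $m$.

**Assumption 3.** The functions $s$ and $\phi$ have order less than $m$.

Order one already includes polynomials of every degree, nested CES functions, and finite neural networks with unknown smooth activations. It also includes the bilinear model with unknown skill scales,

$$s(x,y)=\sum_{i,j}A_{ij}\,\alpha_i(x_i)\,\beta_j(y_j),\tag{2.3}$$

where the $\alpha_i$ and $\beta_j$ have positive derivatives. Order two includes unrestricted pairwise interactions $\sum_{i,j}s_{ij}(x_i,y_j)$. If $\ell<d$, every smooth function of $(u,v)$ has order less than $m$.

## 3. Econometric model and identification

A *structure* is a collection $(\ell,\mathcal X,\mathcal Y,p,q,s,\phi)$ satisfying Assumptions 1–2, together with the constant in the wage. The econometrician observes the equilibrium distribution of $(x,y)$ or of $(x,y,w)$. We add measurement errors at the end of the section.

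Some markets must be excluded. For example, if $\ell=0$ and $T$ is affine, every surplus $x'\Omega(DT)^{-1}y$ with $\Omega$ symmetric positive definite produces the same assignment. We first define the generic condition that excludes such cases.

Fix specifications $\mathcal S$ and $\tilde{\mathcal S}$ of order less than $m$, for the true surplus $S$ and a competitor $\tilde s$. A *relation* $\Pi$ is a polynomial with rational coefficients in

- the entries of a symmetric $m\times m$ matrix $X$,
- the entries of $S_{\mathbf{xy}}^{-1}$, and
- finitely many partial derivatives of $S$ and $\tilde s$.

The pair of specifications is part of the relation. There are countably many relations. Once $S$ and $\tilde s$ are chosen, a relation is a function $\Pi(\mathbf x,\mathbf y,X)$, and we write $\Pi_X$ for its gradient in $X$. Its value along the assignment is

$$[\Pi](\mathbf x)=\Pi(\mathbf x,T(\mathbf x),H(\mathbf x)).$$

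Let $j^kf(\mathbf x)$ list the partial derivatives of $f$ of orders $1,\dots,k$. Such lists form a vector space $J^k$ of dimension $\binom{k+m}{m}-1$.

**Lemma 1.** *For each relation $\Pi$ there are an integer $k=k_\Pi$ and a real algebraic set $Z_\Pi\subset J^k\times J^k$, of codimension greater than $2m$, with the following property. Let $S\in\mathcal S$ and $\tilde s\in\tilde{\mathcal S}$, with $S_{\mathbf{xy}}$ invertible. Let $T$, $p>0$ and $q>0$ be any smooth functions satisfying (2.2) near a point $\mathbf x_0$. If*

$$j^k[\Pi](\mathbf x_0)=0\quad\text{and}\quad[\Pi_X](\mathbf x_0)\ne0,\tag{3.1}$$

*then $\big(j^k\log p(\mathbf x_0),\,j^k\log q(T(\mathbf x_0))\big)\in Z_\Pi$.*

Fix one such $k_\Pi$ and $Z_\Pi$ for each relation. We call a market *rich* if, for every $\Pi$,

$$\big(j^{k_\Pi}\log p(\mathbf x),\,j^{k_\Pi}\log q(\mathbf y)\big)\notin Z_\Pi\quad\text{for all }(\mathbf x,\mathbf y)\in\overline{\mathcal X}\times\overline{\mathcal Y}.\tag{3.2}$$

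Each condition (3.2) says that a polynomial in the derivatives of the log densities has no zero. Richness refers to neither the true technology nor the equilibrium.

**Proposition 2.** *Fix $\mathcal X$ and $\mathcal Y$, and index markets by unnormalized log densities in $C^\infty(\mathbb R^m)^2$. Each condition (3.2) defines an open dense set. Starting from any market, it holds for the densities proportional to $pe^{\gamma_1}$ and $qe^{\gamma_2}$, for Lebesgue-almost every pair of polynomials $(\gamma_1,\gamma_2)$ of degree at most $k_\Pi$. In particular, rich markets form a dense $G_\delta$ set.*

Call a function *flat* at a point if it vanishes there together with all its partial derivatives. In a rich market, the equilibrium satisfies only trivial relations.

**Proposition 3.** *Let Assumptions 1–3 hold in a rich market, and let $\tilde s$ have order less than $m$. Suppose $[\Pi]=0$ on an open set $O\subset\mathcal X_0$. Then every coefficient of $\Pi$, viewed as a polynomial in $X$, is flat at $(\mathbf x,T(\mathbf x))$ for all $\mathbf x\in O$.*

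Let $y(\mathbf x)$ denote the observed part of $T(\mathbf x)$. Our main result is the following.

**Theorem 1.** *Let Assumptions 1–3 hold in a rich market. Consider any other structure, with any number $\tilde\ell$ of latent attributes, whose technology $\tilde s$ has order less than $m$.*

*(i) Suppose $\ell\le d-2$ and the two structures generate the same distribution of $(x,y)$. Then for each connected component of $\mathcal X_0$ there is a constant $\lambda>0$ such that $\tilde s_{xy}-\lambda s_{xy}$ is flat at $(x,y(\mathbf x))$ for every $\mathbf x$ in that component.*

*(ii) Suppose $\ell\le d-1$ and the two structures generate the same distribution of $(x,y,w)$. Then $\tilde s_x-s_x$ is flat at $(x,y(\mathbf x))$ for every $\mathbf x\in\mathcal X_0$.*

*In both cases $\tilde\ell\ge\ell$. For given specifications, agreement of derivatives up to any fixed order requires only finitely many conditions (3.2), and so holds on an open dense set of markets.*

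The competing market need not be rich, and the order of $\tilde\phi$ is unrestricted. The number $\ell$ is identified as the smallest number of latent attributes consistent with the data.

To see where the bounds come from, hold $u$ fixed. The assignment of $x$ to $y$ then satisfies a symmetry condition, and the wage satisfies an envelope condition. The econometrician sees the union of these slices and does not know how to cut it. The freedom to choose the cuts absorbs both conditions except on a subspace of dimension $d-\ell$. Symmetry has content only on a subspace of dimension at least two, whereas the envelope condition has content on a line.

Flatness extends to global identification in leading cases. Let $\mathcal X^o$ and $\mathcal Y^o$ be the projections of $\mathcal X$ and $\mathcal Y$ on the observed attributes.

**Corollary 1.** *In either case of Theorem 1, suppose that $s$ and $\tilde s$ are both real analytic on $\mathcal X^o\times\mathcal Y^o$, or both of the form (2.3). Then*

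$$\tilde s(x,y)=\lambda s(x,y)+f_1(x)+f_2(y)\quad\text{on }\mathcal X^o\times\mathcal Y^o$$

*for a single $\lambda>0$. In case (ii), $\lambda=1$ and $f_1$ is constant. Under (2.3), each $\alpha_i$ and $\beta_j$ is identified up to an increasing affine transformation.*

In particular, $A$ and $b$ in the surplus $x'Ay+x'b$ of Kim and Lee (2024) remain identified in rich markets with up to $d-1$ omitted skills.

We next show that the bounds in Theorem 1 are sharp. For a ball $U$ with closure in $\mathcal X_0$, the *segment* $U$ is the market obtained by conditioning $p$ on $U$ and $q$ on $T(U)$. A segment of a rich market is rich, and its equilibrium is the restriction of $(T,w)$.

**Theorem 2.** *Let Assumptions 1–3 hold in a rich market. The following statements hold for every $\mathbf x_0$ in a dense open subset of $\mathcal X_0$.*

*(i) Let $\ell\ge d-1$ and let $\sigma(x,y)$ be any smooth function. There is a segment containing $\mathbf x_0$ whose distribution of $(x,y)$ is also generated, for every sufficiently small $t$, by a structure with technology $s+t\sigma$ and the same $\ell$ and $\phi$. If $\ell\ge d$, the same is true for $(x,y,w)$.*

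*(ii) Let $\ell\le d-1$. There are a segment containing $\mathbf x_0$ and a technology $\tilde s$ of order at most $m$ that yields the same assignment and wages on it, although $\tilde s_{xy}$ is proportional to $s_{xy}$ at no match of the segment.*

Finally, suppose that the data record $x+\varepsilon_x$, $y+\varepsilon_y$ and possibly $w+\varepsilon_w$. Dispersion in the jobs of observably identical workers may now come from latent skills or from noise. Combining Theorem 1 with the deconvolution theorem of Gassiat, Le Corff and Lehéricy (2022) separates the two.

**Corollary 2.** *Suppose that, in both structures, $\varepsilon_x$, $(\varepsilon_y,\varepsilon_w)$ and the worker's type are mutually independent, and the errors have mean zero and otherwise unknown distributions. Suppose also that each structure either has no latent attributes, or has strictly convex type spaces and an assignment that extends to a homeomorphism of their closures. Then Theorem 1 and Corollary 1 hold with the distribution of the recorded variables in place of the error-free distribution.*

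## 4. Sieve-based estimation

For estimation we take $\ell=0$ and use the sampling scheme of Kim and Lee (2024), without wages. The observations $(x_i,y_i)_{i=1}^n$ are i.i.d., $x_i$ has density $p$, and

$$y_i=T(x_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid x_i]=0,\qquad \sup_x\mathbb E\big[|\varepsilon_i|^2\mid x_i=x\big]<\infty.\tag{4.1}$$

From now on $|\cdot|$ is the largest absolute entry of a vector or matrix. Fix a closed box $K\subset\mathcal X_0$ with nonempty interior and a point $x^*\in K$. Normalize the scale of $s$ by $\operatorname{tr}H(x^*)=1$.

Let $\mathcal S$ be a specification of order less than $d$ that contains $s$. Let $\mathcal S(L,B)$ consist of its members whose derivatives through order $L$ are bounded by $B$ on $\mathcal X\times\mathcal Y$. The estimator has two steps.

1. Using the observations with $x_i\in K$, regress $y_i$ on the tensor-product polynomials of degree $k_n=\lfloor n^\kappa\rfloor$ in each coordinate. Call the fitted function $\hat T$.

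2. For $\tilde s\in\mathcal S(L,B)$, put $\hat H(x)=\tilde s_{xy}(x,\hat T(x))D\hat T(x)$. Choose $\hat s\in\mathcal S(L,B)$ to minimize, to within $n^{-1/2}$,
$$Q_n(\tilde s)=\sup_{x\in K}|\hat H(x)-\hat H(x)'|+|\operatorname{tr}\hat H(x^*)-1|.$$

If $\hat T(K)\not\subset\mathcal Y$, define $\hat s$ arbitrarily. Neither step solves a transport problem.

## 5. Asymptotic theory for the sieve estimator

Identification uses derivatives of high order, so one might expect a severely ill-posed problem. For smooth technologies, the inverse map is in fact almost Lipschitz. Write

$$\|g\|=\sup_{x\in K}|g(x,T(x))|,\qquad \rho(\tilde s)=\sup_{x\in K}\big|\tilde s_{xy}DT-(\tilde s_{xy}DT)'\big|,$$

where $\tilde s_{xy}$ is evaluated at $(x,T(x))$.

**Proposition 4.** *Let Assumptions 1–3 hold in a rich market with $\ell=0$. For every $\eta\in(0,1)$ there is an $L$ such that, for every $B$ and some constant $C$,*

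$$\inf_{\lambda\in\mathbb R}\|\tilde s_{xy}-\lambda s_{xy}\|\le C\rho(\tilde s)^{1-\eta}\qquad\text{for all }\tilde s\in\mathcal S(L,B).$$

**Theorem 3.** *Let the conditions of Proposition 4 and (4.1) hold. For every $\eta>0$ there are $\kappa>0$ and $L$ such that, for any $B$ with $s\in\mathcal S(L,B)$,*

$$\|\hat s_{xy}-s_{xy}\|=O_p(n^{-1/2+\eta}).$$

The constants and the required $L$ depend on the specification and may be large.

## 6. Conclusion

Multidimensional sorting carries enough information to dispense with a parametric technology and to allow for omitted skills. A generic market tolerates $d-2$ latent skills when only matches are observed, and $d-1$ when wages are observed as well. These bounds are sharp, as is the bound on the number of arguments of the unknown functions.

Three limitations remain. Richness is only a sufficient condition, and we have not computed the polynomials that define it. With latent skills, identification uses the lower-dimensional support of the error-free matches, and we give no convergence rate for that case. Finally, Theorem 3 provides a rate but no limiting distribution.

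## Appendix A. Technical proofs

Let $\nu_j=\binom{j+m-1}{m-1}$ be the dimension of the space of homogeneous polynomials of degree $j$ on $\mathbb R^m$. We use the following fact twice.

**Fact.** For a nonzero symmetric matrix $P$, the map $\psi\mapsto\operatorname{tr}(PD^2\psi)$ sends the homogeneous polynomials of degree $j+2$ onto those of degree $j$.

Indeed, its adjoint under the inner product $\langle f,g\rangle=(f(\partial)g)(0)$ is multiplication by the nonzero polynomial $h'Ph$, which is injective.

**Proof of Lemma 1.** Let $\mu\ge2$ bound the orders of the derivatives in $\Pi$, and fix $k$. Put $z=(\mathbf x_0,T(\mathbf x_0))$. Let $\theta$ collect the Taylor coefficients, through degree $k+\mu$, of all unspecified functions in $\mathcal S$ and $\tilde{\mathcal S}$, each taken at the point where it is evaluated. By the chain rule, the Taylor coefficients of $S$ and $\tilde s$ at $z$ through that degree are fixed polynomials in $(z,\theta)$. Each unspecified function has at most $m-1$ arguments, so $\dim\theta=O(k^{m-1})$.

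Let $T_j$ be the homogeneous term of degree $j$ in the expansion of $T(\mathbf x_0+h)$. Treat $z,\theta,T_1,T_2,\dots$ as free variables, and evaluate $\Pi$ at the symmetric part of $H$. For $1\le j\le k+1$, let $\mathcal I_j$ be the set of $(z,\theta,T_1,\dots,T_j)$ such that:

- $S_{\mathbf{xy}}(z)$ and $T_1$ are invertible, and $P:=[\Pi_X](\mathbf x_0)\ne0$;
- the Taylor terms of $H-H'$ of degrees $0,\dots,j-1$ vanish;
- the Taylor terms of $[\Pi]$ of degrees $1,\dots,j-1$ vanish.

These sets are semialgebraic.

For $j\ge2$, the term of degree $j-1$ in $H$ is $S_{\mathbf{xy}}(z)DT_j$ plus an expression in the earlier variables. The corresponding term in $[\Pi]$ is $\operatorname{tr}(PS_{\mathbf{xy}}(z)DT_j)$ plus such an expression. Consider two points of $\mathcal I_j$ above the same point of $\mathcal I_{j-1}$, and let $\Delta$ be the difference of their last components. Then $S_{\mathbf{xy}}(z)\Delta$ has a symmetric Jacobian. It therefore equals $\nabla\psi$, where $\psi$ is homogeneous of degree $j+1$ and $\operatorname{tr}(PD^2\psi)=0$.

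By the Fact, the fibers of $\mathcal I_j\to\mathcal I_{j-1}$ have dimension at most $\nu_{j+1}-\nu_{j-1}$. The fiber inequality for semialgebraic dimension (van den Dries, 1998, Chapter 4) and a telescoping sum give

$$\dim\mathcal I_{k+1}\le 2m+\dim\theta+m^2+\nu_{k+2}+\nu_{k+1}=O(k^{m-1}).$$

Since $\log p=\log q(T)+\log|\det DT|$, the list $j^k\log p(\mathbf x_0)$ is a rational function of $T_1,\dots,T_{k+1}$ and $j^k\log q(T(\mathbf x_0))$. The pair of lists in the lemma thus lies in the image of $\mathcal I_{k+1}\times J^k$ under a fixed semialgebraic map. Let $Z_\Pi$ be the Zariski closure of this image.

Semialgebraic images do not increase dimension, and Zariski closure preserves it (Bochnak, Coste and Roy, 1998, Section 2.8). Hence

$$\operatorname{codim}Z_\Pi\ge\binom{k+m}{m}-1-O(k^{m-1}),$$

which exceeds $2m$ for large $k$. ∎

**Proof of Proposition 2.** Openness holds because $Z_\Pi$ is closed and $\overline{\mathcal X}\times\overline{\mathcal Y}$ is compact. The constant terms of $\gamma_1$ and $\gamma_2$ are irrelevant, so set them to zero. With $k=k_\Pi$, the map

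$$(\gamma_1,\gamma_2)\mapsto\big(j^k(\log p+\gamma_1)(\mathbf x),\ j^k(\log q+\gamma_2)(\mathbf y)\big)$$

is an affine bijection onto $J^k\times J^k$ that depends smoothly on $(\mathbf x,\mathbf y)$. The pairs violating (3.2) therefore lie in a smooth image of $\mathbb R^{2m}\times Z_\Pi$. That set is a finite union of manifolds of dimension less than $2\dim J^k$, so its image is null. This gives density, and Baire's theorem gives the last claim. ∎

**Proof of Proposition 3.** If $[\Pi]=0$ on $O$, then Lemma 1 and (3.2) give $[\Pi_X]=0$ on $O$. The entries of $\Pi_X$ are relations, so the argument can be repeated. Thus all derivatives of the polynomial $X\mapsto\Pi(\mathbf x,T(\mathbf x),X)$ vanish at $H(\mathbf x)$. Every coefficient $g$ therefore satisfies $[g]=0$ on $O$.

Now let $g$ be any relation that does not involve $X$. Since $DT=S_{\mathbf{xy}}^{-1}H$,

$$\nabla[g]=\big[\,g_{\mathbf x}+X(S_{\mathbf{xy}}^{-1})'g_{\mathbf y}\,\big].\tag{A.1}$$

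Partial derivatives of relations are relations, so each entry inside the right-hand bracket is a relation. If $[g]=0$ on $O$, the first paragraph shows that these entries vanish for every symmetric $X$. Taking $X=0$ and $X=I$ gives $[g_{\mathbf x}]=[g_{\mathbf y}]=0$ on $O$. Induction proves flatness, and any fixed order is reached with finitely many relations. ∎

**Proof of Theorem 1.** Let $\Phi(\mathbf x)$ be $(x,y(\mathbf x))$ in case (i) and $(x,y(\mathbf x),w(\mathbf x))$ in case (ii). Tildes refer to the competing structure.

The two structures have the same support for $x$ and the same support for $y$. So $\tilde s$ is smooth near $\overline{\mathcal X^o}\times\overline{\mathcal Y^o}$. By (2.1), the matrices $S_{\mathbf{xy}}$ and $\tilde S_{\mathbf{xy}}$ are block triangular. Hence $s_{xy}$ and $\tilde s_{xy}$ are invertible, and $s_{xy}^{-1}$ is a block of $S_{\mathbf{xy}}^{-1}$. Put

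$$M=\tilde s_{xy}s_{xy}^{-1}.$$

The entries of $M$, $s_x=S_x$ and $\phi_u=S_u$ are relations.

Partition symmetric matrices according to $(x,u)$, with empty blocks omitted if $\ell=0$. Proposition 1 gives, for $a\in\mathbb R^d$ and $b\in\mathbb R^\ell$,

$$D\Phi\,(a,b)=\big(a,\ \ s_{xy}^{-1}(H_{11}a+H_{12}b),\ \ s_x'a+\phi_u'b\big).\tag{A.2}$$

The last component is present only in case (ii). The same formula holds for $\tilde\Phi$.

*Step 1: the observed matches are locally $m$-dimensional.* Let $\mathcal X_1\subset\mathcal X_0$ be the open set where $H_{12}$ has rank $\ell$. An $\ell\times\ell$ minor of $X_{12}$ is a nonzero polynomial with constant coefficients. By Proposition 3 it cannot vanish along the assignment on an open set, so $\mathcal X_1$ is dense in $\mathcal X_0$. By (A.2), $\Phi$ is an immersion on $\mathcal X_1$.

Take any ball $O\subset\mathcal X_1$ on which $\Phi$ is an embedding, and put $\Sigma=\Phi(O)$. If $\tilde\ell<\ell$, then $\tilde\Phi(\tilde{\mathcal X}_0)$ has probability one and zero $m$-dimensional Hausdorff measure. Its preimage in $O$ is then both null and of full measure, a contradiction. So $\tilde\ell\ge\ell$.

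*Step 2: the competitor is tangent to $\Sigma$.* The set $\Sigma$ has positive probability. Hence $\tilde\Phi^{-1}(\Sigma)\cap\tilde{\mathcal X}_0$ has positive Lebesgue measure and contains one of its density points, say $\tilde{\mathbf x}$. Let $\mathbf x\in O$ satisfy $\Phi(\mathbf x)=\tilde\Phi(\tilde{\mathbf x})$.

Near this point, $\Sigma$ is the zero set of a submersion $G$. The map $G\circ\tilde\Phi$ vanishes on a set of density one at $\tilde{\mathbf x}$, so its derivative vanishes there. Thus the range of $D\tilde\Phi(\tilde{\mathbf x})$ lies in that of $D\Phi(\mathbf x)$.

Comparing first components in (A.2), there is an $\ell\times d$ matrix $\Gamma$ with $D\tilde\Phi\,(a,0)=D\Phi\,(a,\Gamma a)$ for all $a$. That is,

$$\tilde H_{11}=M(H_{11}+H_{12}\Gamma),\qquad\text{and in case (ii)}\quad \tilde s_x=s_x+\Gamma'\phi_u.\tag{A.3}$$

Since $O$ can be any sufficiently small ball in $\mathcal X_1$, (A.3) holds at a dense set of points $\mathbf x\in\mathcal X_0$.

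*Step 3: eliminating $\Gamma$.* In case (ii), define

$$W(X)=\begin{pmatrix}MX_{11}-X_{11}M'&MX_{12}\\ X_{12}'M'&0\\ (s_x-\tilde s_x)'&\phi_u'\end{pmatrix}.$$

In case (i), omit the last row.

Suppose (A.3) holds and $H_{12}'M'a=0$. The symmetry of $\tilde H_{11}$ gives

$$M(H_{11}+H_{12}\Gamma)a=(H_{11}+\Gamma'H_{12}')M'a=H_{11}M'a.$$

Together with the wage equation in (A.3), this shows that $(a,\Gamma a)$ is a null vector of $W(H)$. The null space therefore has dimension at least $d-\ell$, so all minors of $W(H)$ of order $2\ell+1$ vanish. By continuity they vanish throughout $\mathcal X_0$.

These minors are relations. By Proposition 3, at each $\mathbf x\in\mathcal X_0$,

$$\dim\ker W(X)\ge d-\ell\quad\text{for every symmetric }X.\tag{A.4}$$

*Step 4: linear algebra.* Let $V\subset\mathbb R^d$ be any subspace of dimension $d-\ell$. Choose $X_{12}$ so that the columns of $MX_{12}$ form a basis of $V^\perp$. A null vector $(a,b)$ of $W(X)$ has $a\in V$, and $a=0$ forces $b=0$. By (A.4), every $a\in V$ therefore extends to a null vector.

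In case (ii), take $X_{11}=0$. Then $b=0$, and the last row gives $(s_x-\tilde s_x)'a=0$. Since $d-\ell\ge1$, every $a\in\mathbb R^d$ lies in some $V$. Thus $[s_x-\tilde s_x]=0$ on $\mathcal X_0$, and Proposition 3 proves (ii).

In case (i), multiply the first block row by $\bar a'$, where $\bar a\in V$. This gives $\bar a'(MX_{11}-X_{11}M')a=0$. Since $d-\ell\ge2$, any two vectors lie in a common $V$. So $MX_{11}$ is symmetric for every symmetric $X_{11}$. Taking $X_{11}=aa'$ shows that every nonzero $a$ is an eigenvector of $M$, and hence $M$ is a multiple of the identity.

*Step 5: the multiple is locally constant.* Define the functions

$$\lambda(x,y)=\tfrac1d\operatorname{tr}M,\qquad N(x,y)=M-\lambda I,\qquad\text{so that}\qquad\tilde s_{xy}=\lambda s_{xy}+Ns_{xy}.$$

By Step 4 and Proposition 3, $N$ is flat at every match. Equality of mixed partial derivatives gives, identically in $(x,y)$,

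$$\lambda_{x_k}s_{x_iy_j}-\lambda_{x_i}s_{x_ky_j}=\partial_{x_i}(Ns_{xy})_{kj}-\partial_{x_k}(Ns_{xy})_{ij}.\tag{A.5}$$

For $i\ne k$, rows $i$ and $k$ of $s_{xy}$ are linearly independent. So (A.5) expresses $\lambda_x$ as a linear combination of $N$ and its first derivatives, with smooth coefficients depending only on $s$. The same argument with columns applies to $\lambda_y$.

Hence $\nabla\lambda$ is flat at every match. Along each component of $\mathcal X_0$, the function $\lambda$ takes a constant value $\lambda_0$, and $\tilde s_{xy}-\lambda_0s_{xy}$ is flat. At a point where (A.3) holds, choose $a\ne0$ with $H_{12}'a=0$. Then $a'\tilde H_{11}a=\lambda_0a'H_{11}a$, so $\lambda_0>0$.

We applied Proposition 3 to finitely many relations, which proves the last statement of the theorem. ∎

**Proof of Corollary 1.** In both cases of Theorem 1, $\tilde s_{xy}-\lambda s_{xy}$ is flat at the matches, with $\lambda=1$ in case (ii). If it is analytic, it vanishes on the connected set $\mathcal X^o\times\mathcal Y^o$, and integration gives the representation.

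Under (2.3), let a dot denote a derivative. The functions $\tilde A_{ij}\dot{\tilde\alpha}_i\dot{\tilde\beta}_j$ and $\lambda A_{ij}\dot\alpha_i\dot\beta_j$ agree to first order at each match. As $A$ is invertible, for each $i$ some $A_{ij}$ is nonzero. Logarithmic differentiation in $x_i$ gives

$$\ddot{\tilde\alpha}_i/\dot{\tilde\alpha}_i=\ddot\alpha_i/\dot\alpha_i.$$

This holds on a dense subset of the range of $x_i$, which is an interval. So $\tilde\alpha_i$ is an increasing affine transformation of $\alpha_i$. The same argument applies to $\beta_j$. After these transformations are absorbed, evaluation at one match gives $\tilde A=\lambda A$.

In case (ii), $\nabla f_1=\tilde s_x-s_x$ vanishes on a dense subset of $\mathcal X^o$, so $f_1$ is constant. ∎

**Proof of Theorem 2.** (i) The observation map $\Phi$ takes values in $\mathbb R^e$, where $e=2d$ without wages and $e=2d+1$ with wages. In both cases the hypothesis says that $m\ge e-1$.

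By Proposition 3, $[\phi_u]$ cannot vanish on an open set, because $\phi_{uv}$ is invertible. Where $\phi_u\neq0$, both $X_{12}$ and the matrix obtained by appending the row $\phi_u'$ have maximal rank for some $X$. Apply Proposition 3 to their maximal minors and use (A.2). On a dense open set, $\phi_u\ne0$ and $D\Phi$ has rank $\min(m,e)$. Take $\mathbf x_0$ in this set. Near $\mathbf x_0$, the map $\Phi$ is a submersion onto a manifold $\Sigma\subset\mathbb R^e$ of codimension zero or one.

Put $S^t=S+t\sigma$. Given a smooth family $w^t$ with $w^0=w$, the equation $S^t_{\mathbf x}(\mathbf x,T^t)=\nabla w^t$ defines a smooth family $T^t$ near $\mathbf x_0$, with $T^0=T$. Let $\Phi^t$ be the associated observation map. We choose $w^t$ so that $\Phi^t$ takes values in $\Sigma$.

In codimension zero, take $w^t=w$. In codimension one, write $\Sigma=\{G=0\}$ with $\nabla G\ne0$. Then $G_y\ne0$, since otherwise (A.2) and $\phi_u\ne0$ would force $\nabla G=0$. The requirement $G\circ\Phi^t=0$ is a single first-order partial differential equation for $w^t$. At $t=0$, its derivative with respect to $\nabla_xw^t$ is $(s_{xy}^{-1})'G_y\ne0$. Some coordinate hyperplane through $\mathbf x_0$ is therefore noncharacteristic.

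Prescribe $w^t=w$ on that hyperplane, and treat $t$ as an additional independent variable. The method of characteristics (Evans, 2010, Section 3.2), started from the gradient $\nabla w(\mathbf x_0)$, gives a solution that is smooth near $(\mathbf x_0,0)$. Local uniqueness gives $w^0=w$.

Since $\Phi$ is a submersion onto $\Sigma$, the implicit function theorem gives a smooth family of local diffeomorphisms $\Psi^t$ with $\Psi^0=\mathrm{id}$ and $\Phi^t\circ\Psi^t=\Phi$. For a small segment $U$, let the competing worker distribution be the image under $\Psi^t$ of the segment's worker distribution. Let the competing job distribution be its further image under $T^t$. Assumption 1 holds for this market.

On a small product of balls around $(\mathbf x_0,T(\mathbf x_0))$, and for small $t$, Assumption 2 holds by the inverse function theorem. On the same set, $D^2w^t(\mathbf x)-S^t_{\mathbf{xx}}(\mathbf x,\mathbf y)$ is positive definite by continuity. Thus $\mathbf x$ maximizes $S^t(\cdot,T^t(\mathbf x))-w^t$ over the ball, so $(T^t,w^t)$ is the equilibrium of the competing market. The identity $\Phi^t\circ\Psi^t=\Phi$ shows that it generates the same observed distribution.

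(ii) Take $\mathbf x_0\in\mathcal X_1$. After relabeling, $(x,y_1,\dots,y_\ell)$ are local coordinates on the matches. Nearby matches therefore satisfy

$$G(x,y):=y_d-f(x,y_1,\dots,y_\ell)=0$$

for a smooth function $f$ of $m$ variables. Put $\tilde s=s-tG^2$ with $t>0$. Output is unchanged at the matches and weakly lower elsewhere, so $(T,w)$ remains an equilibrium. Assumption 2 holds if $t$ and the segment are small.

At a match, $\tilde s_{xy}-s_{xy}=-2tG_xG_y'$. Here $G_y\ne0$, and (A.2) gives $G_x=-H_{11}(s_{xy}^{-1})'G_y\ne0$. The difference has rank one, so it is not a multiple of the invertible matrix $s_{xy}$. ∎

**Proof of Corollary 2.** Theorem 1 of Gassiat, Le Corff and Lehéricy (2022) implies the following. Consider bounded random vectors $(U_1,U_2)$ such that, for every complex vector $c$, neither $\mathbb E[e^{c'U_1}\mid U_2]$ nor $\mathbb E[e^{c'U_2}\mid U_1]$ is almost surely zero. Add errors to the two blocks that are independent of each other and of $(U_1,U_2)$. Then, within this class, the resulting distribution determines that of $(U_1,U_2)$ up to translation.

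Take $U_1=x$, and $U_2=y$ or $(y,w)$. Zero error means fix the translation, so it remains to verify the condition on conditional expectations. Without latent attributes, each block is almost surely a function of the other, and the condition is immediate.

In the strictly convex case, a boundary point $x_b$ of $\mathcal X^o$ has exactly one preimage $\mathbf x_b\in\overline{\mathcal X}$. If $x$ is close to $x_b$, then $\mathbf x$ is close to $\mathbf x_b$. By continuity, $e^{c'U_2}$ is then uniformly close to its nonzero value at $\mathbf x_b$. So $\mathbb E[e^{c'U_2}\mid x]\ne0$ with positive probability. The same argument at the boundary of $\mathcal Y^o$, using $T^{-1}$, gives the other condition.

The error-free distributions therefore coincide, and Theorem 1 applies. ∎

For the remaining proofs, $m=d$. For a polynomial $\zeta$, let $|\zeta|$ be its largest absolute coefficient.

**Lemma 2.** *For $k\ge1$ and $c_0\in(0,1]$ there is $c>0$, depending only on $k$, $d$ and $c_0$, with the following property. Let $F(h,\xi,X)$ be smooth near the origin, with $X$ symmetric. At the origin, suppose that:*

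- *the derivatives of $F$ of orders $1,\dots,k$ are bounded by $\Lambda$;*
- *$|F_X|\ge a$, where $0<a\le\Lambda$;*
- *the derivatives of $F(\cdot,0,0)$ of orders $1,\dots,k$ are bounded by $R\le c\,a(a/\Lambda)^{k-1}$.*

*Then there is a polynomial $\zeta$, with terms of degrees $3,\dots,k+2$ and $|\zeta|\le c_0$, such that $F(h,\nabla\zeta(h),D^2\zeta(h))=F(0)+O(|h|^{k+1})$.*

**Proof.** Choose the homogeneous terms $\zeta_3,\dots,\zeta_{k+2}$ successively. The term of degree $j$ in the composite is $\operatorname{tr}(F_X(0)D^2\zeta_{j+2})$ plus a remainder that involves only the earlier terms. As long as those terms are bounded by one, the remainder is at most $C(R+\Lambda\max_{i<j+2}|\zeta_i|)$.

By the Fact and compactness of the unit sphere of symmetric matrices, the leading operator has a right inverse of norm at most $C/a$. Induction gives $|\zeta_{j+2}|\le C(\Lambda/a)^{j-1}R/a$, which is at most $c_0$ when $c$ is small. ∎

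**Proof of Proposition 4.** Define $\lambda$ and $N$ as in Step 5 above; this does not require $\tilde s_{xy}$ to be invertible. Put $\delta=\|N\|$, which is bounded over $\mathcal S(L,B)$. Note that $\rho(\tilde s)=\sup_K|NH-HN'|$. If $\delta=0$, the claim follows from Proposition 3 and (A.5), so assume $\delta>0$. Constants $C$ do not depend on $\tilde s\in\mathcal S(L,B)$.

We use the standard interpolation inequality on a box: for $0<t\le1$ and $0\le b\le L_1$,

$$t^b\|f\|_{C^b(K)}\le C\big(\|f\|_{C^0(K)}+t^{L_1}\|f\|_{C^{L_1}(K)}\big).\tag{A.6}$$

*Step 1: richness excludes nearby solutions.* For $x$ near $K$ and small $\xi$, define $Y(x,\xi)$ by $s_x(x,Y)=\nabla w(x)+\xi$ and $Y(x,0)=T(x)$. Let $x_0\in K$, and let $\zeta$ be a polynomial in $x-x_0$ with terms of degrees $3,\dots,k+2$. Put

$$T^\zeta=Y(\cdot,\nabla\zeta),\qquad p^\zeta=q(T^\zeta)|\det DT^\zeta|.$$

Then $(T^\zeta,p^\zeta,q)$ satisfies (2.2) near $x_0$, with $H^\zeta=D^2(w+\zeta)-s_{xx}(\cdot,T^\zeta)$. The values of $T$ and $H$ at $x_0$ are unchanged. Also, $j^k\log p^\zeta(x_0)\to j^k\log p(x_0)$ as $|\zeta|\to0$, uniformly in $x_0\in K$.

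By Lemma 1, (3.2) and compactness, we obtain the following. For any finite list of relations with $k_\Pi\le k$, there is $c_0\in(0,1]$, independent of $\tilde s$ and $x_0$, such that none of them satisfies (3.1) at $x_0$ along $T^\zeta$ when $|\zeta|\le c_0$.

*Step 2: the derivatives of $N$ are almost as small as $N$.* We claim that, for any $\tau\in(0,1)$ and integer $J$, a sufficiently large $L$ ensures

$$\|\partial^\gamma N\|\le C\delta^{1-\tau|\gamma|}\quad\text{for all derivatives in }(x,y)\text{ of order }|\gamma|\le J.\tag{A.7}$$

For a multi-index, $|\gamma|$ denotes its order. It suffices to treat small $\delta$.

Put $J_0=\lceil2/\tau\rceil$. For each entry $g$ of $\partial_y^\alpha N$ with $|\alpha|<J_0$, let $\Pi^g$ be the first entry of $g_x+X(s_{xy}^{-1})'g_y$. By (A.1), $[\Pi^g]=\partial_1[g]$ along any map satisfying (2.2). Let $k$ be the largest of the integers $k_{\Pi^g}$, and set

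$$J_1=J+J_0+k+1,\qquad r=\delta^\tau,\qquad t=r^{1/(4k+4)},\qquad \mathcal E=\max_{|\alpha|\le J_1}r^{|\alpha|}\|\partial_y^\alpha N\|\ge\delta.$$

Choose $L$ so that $L_1=L-J_1-2\ge\max\{J_1,(4k+4)/\tau\}$. Then $t^{L_1}\le\delta$, and (A.6) gives

$$\big\|[\partial_y^\alpha N]\big\|_{C^b(K)}\le C\mathcal E\,r^{-|\alpha|}t^{-b}\qquad(|\alpha|,b\le J_1).\tag{A.8}$$

Suppose $\mathcal E>\delta$. The terms with $|\alpha|\ge J_0$ in the definition of $\mathcal E$ are at most $C\delta^2$. So the maximum is attained at an order $j$ with $1\le j<J_0$. Choose $x_0\in K$ and an entry $g$ of a $y$-derivative of $N$ of order $j-1$ such that $r^j|g_y(x_0,T(x_0))|=\mathcal E$. Define

$$G(h,\xi)=\mathcal E^{-1}r^{j-1}g\big(x,Y(x,r\xi)\big),\qquad x=x_0+t^2h.$$

At $\xi=0$, the derivative $\partial_\xi^\beta G$ equals $\mathcal E^{-1}r^{j-1+|\beta|}$ times a linear combination of the $[\partial_y^\alpha g](x)$ with $|\alpha|\le|\beta|$. The coefficients are fixed smooth functions of $x$. Hence (A.8) and the choice of $x_0$ give

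$$|\partial_h^\omega\partial_\xi^\beta G(0,0)|\le Ct^{|\omega|}\quad(|\omega|+|\beta|\le k+1),\qquad |G_\xi(0,0)|\ge1/C.$$

Apply Lemma 2 to $F=G_{h_1}+(XG_\xi)_1$, with $\Lambda=C$, $a=1/C$ and $R=Ct$. For small $\delta$ it gives $\zeta$ with $|\zeta|\le1$ such that the derivatives of orders $1,\dots,k$ of $\partial_{h_1}\{G(h,\nabla\zeta(h))\}$ vanish at zero. Put

$$\bar\zeta(x)=rt^2\zeta\big((x-x_0)/t^2\big).$$

Along $T^{\bar\zeta}$, the function $[g]$ is a constant multiple of $G(h,\nabla\zeta(h))$. Since also $g_y(x_0,T(x_0))\ne0$, the relation $\Pi^g$ satisfies (3.1) at $x_0$. But $|\bar\zeta|\le rt^{-2k-2}=r^{1/2}$, which contradicts Step 1 for small $\delta$.

Therefore $\mathcal E=\delta$. As $t\ge r$, inequality (A.8) bounds the derivatives of $N$ of order $i\le J$ in the coordinates $(x,y-T(x))$ by $C\delta r^{-i}$ at the matches. Changing back to $(x,y)$ proves (A.7).

*Step 3: the residual controls $N$.* Let $k_0$ be the largest $k_\Pi$ among the entries of $NX-XN'$. It does not depend on $\tau$. Use Step 2 with $J=k_0$.

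A traceless matrix $N$ with $NX=XN'$ for all symmetric $X$ is zero, as in Step 4 of the proof of Theorem 1. So at a point $x_0\in K$ where $|N|=\delta$, some entry $\Pi$ of $NX-XN'$ has $|\Pi_X|\ge\delta/C$. Set

$$F(h,\xi,X)=\Pi\big(x,\ Y(x,\xi),\ D^2w(x)+X-s_{xx}(x,Y(x,\xi))\big),\qquad x=x_0+h.$$

Then $F(h,\nabla\zeta,D^2\zeta)$ is the value of $\Pi$ along $T^\zeta$.

By (A.7), the first two hypotheses of Lemma 2 hold with $k=k_0$, $\Lambda=C\delta^{1-\tau k_0}$ and $a=\delta/C$. With $c_0$ from Step 1, its conclusion is impossible. The third hypothesis must therefore fail:

$$\|[\Pi]\|_{C^{k_0}(K)}\ge\delta^{1+\tau k_0(k_0-1)}/C.$$

By (A.6), the left side is at most $C\rho(\tilde s)^{1-k_0/(L-2)}$.

Finally, (A.5), its counterpart for $y$, and (A.7) give $\|\nabla\lambda\|\le C\delta^{1-\tau}$. Since $K$ is convex, the constant $\lambda_0=\lambda(x^*,T(x^*))$ satisfies

$$\|\tilde s_{xy}-\lambda_0s_{xy}\|\le C\delta^{1-\tau}\le C\rho(\tilde s)^{\chi},\qquad \chi=\frac{(1-\tau)\,\big(1-k_0/(L-2)\big)}{1+\tau k_0(k_0-1)}.$$

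Choose $\tau$ small and then $L$ large, so that $\chi\ge1-\eta$. As $\rho$ is bounded on $\mathcal S(L,B)$, the proposition follows. ∎

**Proof of Theorem 3.** The map $T$ is smooth near $K$, and $p$ is bounded away from zero there. Take $\kappa<1/(3d)$. The mean-square rate for power series regression (Newey, 1997, Theorem 4) gives, for every fixed $\alpha>0$,

$$\|\hat T-T\|_{L^2(K)}=O_p\big(k_n^{d/2}n^{-1/2}+k_n^{-\alpha}\big).$$

Polynomials in the sieve satisfy $\|f\|_{C^1(K)}\le Ck_n^{d+2}\|f\|_{L^2(K)}$, by the Markov and Nikolskii inequalities. They also approximate $T$ in $C^1(K)$ faster than any power of $1/k_n$. Hence

$$\|\hat T-T\|_{C^1(K)}=O_p(\delta_n),\qquad \delta_n=n^{-1/2+\kappa(3d/2+2)}.$$

Take $\kappa$ small enough that $\delta_n\to0$. Then $\hat T(K)\subset\mathcal Y$ with probability tending to one.

Let $Q$ be the criterion with $T$ in place of $\hat T$. For $L\ge3$, we have $\sup_{\mathcal S(L,B)}|Q_n-Q|=O_p(\delta_n)$. Since $Q(s)=0$, it follows that $Q(\hat s)=O_p(\delta_n)$, in outer probability if $\hat s$ is not measurable.

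Apply Proposition 4 with exponent $1-\eta_1$. It gives a number $\hat\lambda$ with $\|\hat s_{xy}-\hat\lambda s_{xy}\|=O_p(\delta_n^{1-\eta_1})$. The trace term in $Q$ and the normalization $\operatorname{tr}H(x^*)=1$ then give $\hat\lambda-1=O_p(\delta_n^{1-\eta_1})$. Taking $\kappa$ and $\eta_1$ small proves the theorem. ∎
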